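# Exact Resilient Constrained Consensus with a Bounded Number of Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when agents under Byzantine attack can agree *exactly* on a feasible point, using a number of projections that does not depend on their constraints. We use the model of Wang, Mou and Sundaram: states lie in $\mathbb R^n$, each normal agent has at most $\kappa$ Byzantine neighbors, and any $\varphi$ of the closed convex constraint sets have the same intersection. We assume that this intersection has nonempty interior and that arithmetic is exact.

We answer the question for every fixed directed network. Let $s_j$ be the smallest possible size of a root component after each agent deletes up to $j$ incoming edges. A bounded number of projections suffices if and only if $s_\kappa\ge\varphi$ and $s_0>n(\varphi-1)$. If all projections must precede communication, the exact condition is $s_\kappa>n(\varphi-1)$, and one projection per agent is then enough. The lower bounds hold for randomized algorithms with unlimited communication.

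The algorithms rest on a geometric fact: at every point, all but $n(\varphi-1)$ of the local projections equal the projection onto the feasible set. When $s_{n\kappa}>n(\varphi-1)$, the same fact shows that the original iteration approaches the feasible set at an exponential rate independent of the constraints.

**Index Terms:** Resilient constrained consensus; finite-time convergence; redundancy.

## I. Introduction

In constrained consensus, each agent of a network holds a private convex set, and the agents must agree on a point that lies in all of the sets. The standard method alternates averaging with projection [2]. A single Byzantine agent can steer an average anywhere, so resilient methods replace it by a filtered combination of the received states.

Such methods come with asymptotic guarantees. At any finite time the agents may still disagree, and each may violate a constraint held by another. When the constraints express safety requirements, one would prefer a deadline, known in advance, by which all agents hold the same feasible point.

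*Literature review:* Resilient consensus without constraints was studied for scalars in [3] and for vectors in [4]. Wang, Mou and Sundaram [1] treated convex constraints by means of $(\gamma_i,\alpha_i)$-resilient convex combinations. They require that any $\varphi$ agents determine the feasible set, and that a root component of size $\varphi$ survive when each agent loses up to $n\kappa$ neighbors. Zhu et al. obtained exponential convergence for complete graphs with a single feasible point [5] and for linear equations [6]. As [6] stresses, such rates generally depend on the regularity of the sets.

Finite termination is known when the constraints themselves are transmitted. This is done without attacks in [7], and with attacks by Liu and Vaidya [8], whose messages are entire sets. A general convex set has no finite description, and the agents of [1] use their sets only through projections. To our knowledge, exact termination in that model has not been studied.

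The closest geometric result comes from the theory of neural codes. The constraint redundancy of [1] says that the sets form what Jeffs [9] calls a $(\varphi-1)$-flexible sunflower. For open convex sets, he shows that points chosen from more than $n(\varphi-1)$ of the sets have a convex hull meeting the common intersection. Our Theorem 1 is a counterpart for projections, and it builds on his idea that such sets must share supporting halfspaces.

*Statement of Contributions:* For feasible sets with nonempty interior, we characterize the fixed directed networks on which exact resilient constrained consensus needs only boundedly many projections (Theorem 3). The dimension enters differently than in [1]: it multiplies $\varphi-1$ instead of the number of attackers. When the condition holds, a deterministic algorithm stops after at most $(n+1)(\varphi-1)$ rounds, at a point that the attackers cannot influence. When it fails, either the problem is unsolvable, or the number of projections grows at least logarithmically as the feasible set shrinks. We also obtain a constraint-independent rate for the iteration of [1] under a stronger network condition (Theorem 4). For $n\ge3$, the interior assumption cannot be dropped (Proposition 1).

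Section II formulates the problem, and Section III gives the algorithms. Section IV proves that their conditions are necessary and revisits the iteration of [1]. Section V contains examples, and Section VI concludes.

*Notations:* The norm is Euclidean. The polar of $\mathcal C\subset\mathbb R^n$ is $\mathcal C^\circ=\{q:\langle q,x\rangle\le1\text{ for all }x\in\mathcal C\}$. A root component of a directed graph is a strongly connected component with no entering edge.

## II. Problem Formulation

### A. Constrained Consensus Under Attack

The normal agents $\mathcal V=\{1,\dots,m\}$ communicate in synchronous rounds over a directed graph $\mathbb G(t)$. Agent $i$ receives the messages broadcast by its normal neighbors $\mathcal N_i(t)$, which include $i$.

In each round, agent $i$ also hears from at most $\kappa$ Byzantine agents. These know all the constraints and the entire past, and may send different messages to different agents. Their total number is unrestricted. An agent can tell its incoming links apart, but the adversary chooses how they are numbered, and names inside messages can be forged.

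Agent $i$ holds a closed convex set $\mathcal X_i\subset\mathbb R^n$ with projection $\mathcal P_i$. We write $\mathcal X=\bigcap_i\mathcal X_i$, and $\mathcal P$ for the projection onto $\mathcal X$.

### B. Redundancy Conditions

Fix $\varphi$ with $2\le\varphi\le m$, and put
$$k=\varphi-1 .$$

**Assumption 1.**

**a.** *[Constraint redundancy]* Any $\varphi$ of the sets $\mathcal X_i$ have intersection $\mathcal X$. Equivalently, each point outside $\mathcal X$ lies in at most $k$ of them.

**b.** *[Interior]* The set $\mathcal X$ has nonempty interior.

**Definition 1.** A nonempty set $\mathcal S\subset\mathcal V$ is *$j$-closed* in $\mathbb G$ if $|\mathcal N_i\setminus\mathcal S|\le j$ for all $i\in\mathcal S$. Let $s_j(\mathbb G)$ be the smallest size of a $j$-closed set.

Thus $j$-closed means not $(j+1)$-reachable in the sense of [3], and $s_0\ge s_\kappa\ge s_{n\kappa}$. If each agent deletes at most $j$ incoming edges, every root component that remains is $j$-closed in $\mathbb G$. Conversely, deleting the edges that enter a $j$-closed set leaves a root component inside it. So $s_j$ is the quantity described in the abstract. Requiring the network redundancy of [1] for every possible deletion amounts to rootedness together with $s_{n\kappa}>k$.

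### C. The Problem: Exact Consensus with a Bounded Budget

An algorithm may depend on the graph and on $n,\kappa,\varphi$. Agents may use their indices, memory, private coins, exact real arithmetic and arbitrary messages. Agent $i$ can access $\mathcal X_i$ only by evaluating $\mathcal P_i$.

**Definition 2.** An algorithm has *budget* $Q$ if the normal agents evaluate at most $Q$ projections in total. It is *correct* if, for every instance satisfying Assumption 1 and every attack, all normal agents output the same point of $\mathcal X$ with probability at least $2/3$. It is *bounded* if it is correct and has a finite budget independent of the sets. It is *one-shot* if all projections are evaluated before any message is received.

The problem is to decide on which networks bounded algorithms exist.

## III. Two Algorithms to Achieve Exact Consensus

### A. Local and Global Projections

**Theorem 1** *(Most local projections are global).* Under Assumption 1, for every $y\in\mathbb R^n$, at most $nk$ agents have $\mathcal P_i(y)\ne\mathcal P(y)$.

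**Proof of Theorem 1:** We may assume that $y\notin\mathcal X$ and, after a translation, that $0$ is interior to $\mathcal X$. The polars $\mathcal X_i^\circ\subset\mathcal X^\circ$ are then compact and convex.

Take any $\varphi$ agents. The convex hull of the union of their polars is compact and contains $0$, and its polar is $\mathcal X$. By the bipolar theorem, this hull equals $\mathcal X^\circ$. Every extreme point of $\mathcal X^\circ$ therefore belongs to one of these $\varphi$ polars. Since the agents were arbitrary, each extreme point of $\mathcal X^\circ$ is missing from at most $k$ of the sets $\mathcal X_i^\circ$.

Let $p=\mathcal P(y)$. Then $\langle y-p,x\rangle\le\langle y-p,p\rangle$ on $\mathcal X$, and the right side is positive because $0$ is an interior point. Hence
$$q=\frac{y-p}{\langle y-p,p\rangle}$$
lies in the face $\{q'\in\mathcal X^\circ:\langle q',p\rangle=1\}$, whose dimension is at most $n-1$. By the theorems of Minkowski and Carathéodory, $q$ is a convex combination of at most $n$ extreme points of this face. These are also extreme points of $\mathcal X^\circ$.

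For all but at most $nk$ agents, $\mathcal X_i^\circ$ contains all of these points, and so contains $q$. For such an agent, $\langle y-p,x-p\rangle\le0$ on $\mathcal X_i$. Since $p\in\mathcal X_i$, this gives $\mathcal P_i(y)=p$. ∎

### B. The Algorithms

Both algorithms compute $x^*=\mathcal P(0)$. Any common reference point can replace the origin. By Theorem 1, all but $nk$ agents obtain $x^*$ from their own set, although they do not know that they have done so.

There are two ways to recognize $x^*$. It is the longest of the vectors $\mathcal P_i(0)$, and it is the shortest feasible vector. Algorithm 1 uses the first description and Algorithm 2 the second. Below, "neighbors" includes the Byzantine ones, and $\Delta=m+\kappa$.

> **Algorithm 1** (agent $i$).
> 1. Set $x_i(0)=\mathcal P_i(0)$.
> 2. For $t=0,\dots,nk-1$, broadcast $x_i(t)$. Let $x_i(t+1)$ be a longest vector among $x_i(t)$ and the vectors reported by at least $\kappa+1$ neighbors.
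> 3. Output $x_i(nk)$.

> **Algorithm 2** (agent $i$).
> 1. Set $\mathcal L_i=\{\mathcal P_i(0)\}$.
> 2. For $t=0,\dots,nk-1$, broadcast $\mathcal L_i$, and replace it by the union of the received lists that have at most $\Delta^t$ elements.
> 3. Delete from $\mathcal L_i$ every $c$ with $\mathcal P_i(c)\ne c$.
> 4. For $k$ rounds, broadcast $\mathcal L_i$, and delete every element omitted by at least $\kappa+1$ neighbors.
> 5. Output the shortest element of $\mathcal L_i$.

The vote in Algorithm 1 is that of certified propagation [10]. Step 4 of Algorithm 2 is the deletion rule of [8], applied to finite lists.

**Theorem 2** *(Validity of the algorithms).* Suppose Assumption 1 holds.

**a.** If $s_\kappa(\mathbb G(t))>nk$ for all $t$, every normal agent outputs $x^*$ in Algorithm 1.

**b.** If $s_\kappa(\mathbb G(t))>k$ and $s_0(\mathbb G(t))>nk$ for all $t$, every normal agent outputs $x^*$ in Algorithm 2.

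**Remark 1.** The graph need not be rooted, or even connected. Separate components reach the same point because they have the same feasible set. □

### C. Proof of Theorem 2

**a.** A vector reported by $\kappa+1$ neighbors is reported by a normal one. By induction, every normal state is one of the vectors $\mathcal P_j(0)$, $j\in\mathcal V$. Since $x^*\in\mathcal X_j$, each of these either equals $x^*$ or is strictly shorter. An agent that holds $x^*$ therefore keeps it.

Let $\mathcal U(t)$ be the set of normal agents that do not hold $x^*$. Theorem 1 gives $|\mathcal U(t)|\le nk$, so $\mathcal U(t)$ is not $\kappa$-closed. If it is nonempty, one of its members has $\kappa+1$ normal neighbors holding $x^*$, and adopts $x^*$. Hence $\mathcal U(nk)=\emptyset$.

**b.** By induction, normal lists have at most $\Delta^t$ elements in round $t$ of Step 2, so they are never ignored. Initially, at most $nk$ normal lists lack $x^*$. Their owners do not form a $0$-closed set, so one of them receives $x^*$ in each round until none remains. After Step 2, all normal lists contain $x^*$. It survives Step 3 because it is feasible, and Step 4 because only Byzantine neighbors can omit it.

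Now let $c\notin\mathcal X$. After Step 3, at most $k$ normal agents hold $c$, so they do not form a $\kappa$-closed set. While any remain, one of them has $\kappa+1$ normal neighbors that omit $c$, and deletes it. After Step 4, every normal list is a subset of $\mathcal X$ that contains $x^*$. Its shortest element is $x^*$. ∎

### D. Complexity Analysis

Algorithm 1 takes $nk$ rounds. Each agent evaluates one projection, stores one vector, and broadcasts one vector per round.

Algorithm 2 takes $(n+1)k$ rounds and at most $1+\Delta^{nk}$ projections per agent. This bound is independent of the sets but exponential in $nk$. On complete graphs it drops to $1+\Delta$ (Corollary 1).

## IV. Exact Resilient Constrained Consensus

### A. Main Result: Necessary and Sufficient Conditions

**Theorem 3** *(Characterization).* Fix a time-invariant graph $\mathbb G$ and parameters $n\ge1$, $\kappa\ge0$ and $2\le\varphi\le m$.

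**a.** A bounded algorithm exists if and only if $s_\kappa>k$ and $s_0>nk$.

**b.** A bounded one-shot algorithm exists if and only if $s_\kappa>nk$.

If $s_\kappa\le k$, no algorithm is correct. If $s_\kappa>k$ but the condition in **a** or **b** fails, then $n\ge2$, and correct algorithms of the corresponding class need a budget of
$$\Omega\!\left(\frac{\log(1/r)}{n\log n}\right)\qquad(r\to0)$$
on instances in which $\mathcal X$ contains a ball of radius $r$ and lies within distance $7$ of the origin. This holds even if $r$ is known.

The proof uses the following family of instances, constructed in the Appendix.

**Lemma 1.** Let $n\ge2$ and $L\ge1$. There are closed convex sets $\mathcal C_1(\xi),\dots,\mathcal C_n(\xi)\subset\mathbb R^n$, indexed by a finite vector $\xi$ of signs, such that
$$\mathcal X(\xi)=\bigcap_j\mathcal C_j(\xi),\qquad\mathcal Y_l(\xi)=\bigcap_{j\ne l}\mathcal C_j(\xi)$$
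have the following properties.

**a.** *[Size]* The set $\mathcal X(\xi)$ lies within distance $7$ of the origin and contains a ball of radius $(2\beta n)^{-2L}/(8n)$, where $\beta$ is an absolute constant.

**b.** *[Hiding]* Let $\xi$ be uniform, and let a randomized procedure evaluate at most $Q$ adaptively chosen projections onto the sets $\mathcal Y_l(\xi)$. Its output lies in $\mathcal X(\xi)$ with probability at most $2n(Q+1)/L$.

**c.** *[Twin]* For such a procedure, one can draw a second vector $\xi'$ that gives the same answers, with $(\xi,\xi')$ exchangeable given the coins, and with
$$\Pr[\mathcal X(\xi)\cap\mathcal X(\xi')\ne\emptyset]\le 2n(Q+1)/L .$$

**Proof of Theorem 3:** Sufficiency is Theorem 2. For necessity we use a doubled network, in the style of [11].

Given a $\kappa$-closed set $\mathcal S$, keep one copy of $\mathcal S$ and make two copies of $\mathcal V\setminus\mathcal S$. Agents in either copy hear from $\mathcal S$ and from their own copy, as in $\mathbb G$. An agent of $\mathcal S$ hears from its neighbors in $\mathcal S$ and from both copies of its other neighbors. Everyone runs the algorithm. Declaring either copy Byzantine yields a legal attack on $\mathbb G$, because $\mathcal S$ is $\kappa$-closed.

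*Case 1: $s_\kappa\le k$.* Take a $\kappa$-closed set $\mathcal S$ with $|\mathcal S|\le k$, and give its agents the constraint $\mathbb R^n$. Give all agents of the first copy one ball, and all agents of the second copy a disjoint ball. Any $\varphi$ normal agents include one outside $\mathcal S$, so both instances satisfy Assumption 1. The output of an agent of $\mathcal S$ would have to lie in each ball with probability at least $2/3$, which is impossible.

For $n=1$, both conditions reduce to $s_\kappa>k$, so let $n\ge2$. Given $\mathcal S$ with $|\mathcal S|\le nk$, split it into $n$ possibly empty groups of size at most $k$. Define *instance $\xi$* by giving $\mathcal Y_l(\xi)$ to group $l$, and $\mathcal X(\xi)$ to all agents outside $\mathcal S$. Any $\varphi$ agents include an agent outside $\mathcal S$ or members of two groups. Hence Assumption 1 holds, with feasible set $\mathcal X(\xi)$.

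*Case 2: $s_0\le nk$.* Take a $0$-closed set $\mathcal S$ with $|\mathcal S|\le nk$, a uniform $\xi$, and no attack. The agents of $\mathcal S$ hear nothing from outside, so together they form a procedure as in Lemma 1**b**. Correctness gives $2/3\le2n(Q+1)/L$.

*Case 3: $s_\kappa\le nk$ and the algorithm is one-shot.* Take a $\kappa$-closed set $\mathcal S$ with $|\mathcal S|\le nk$. Draw $\xi$, let the agents of $\mathcal S$ evaluate their projections, and draw $\xi'$ by Lemma 1**c**. Run the doubled network with $\mathcal X(\xi)$ in the first copy and $\mathcal X(\xi')$ in the second.

With the second copy declared Byzantine, this is an execution on the uniformly random instance $\xi$ under a randomized attack. The agents of $\mathcal S$ obtain the same answers under $\xi'$ and make no further projections. By exchangeability, it is also such an execution on instance $\xi'$, with the first copy Byzantine.

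The output of an agent of $\mathcal S$ thus lies in each of $\mathcal X(\xi)$ and $\mathcal X(\xi')$ with probability at least $2/3$. It lies in both with probability at least $1/3$, so $1/3\le2n(Q+1)/L$.

In Cases 2 and 3 we have $Q+1\ge L/(6n)$. Since $L$ is arbitrary, no finite budget suffices. Taking the largest $L$ with $(2\beta n)^{-2L}/(8n)\ge r$ gives the quantitative bound. ∎

**Remark 2.** The lower bounds use only feasibility of the output, not agreement. They also remain valid if an agent may minimize any strongly convex function over its set in one call, as the proof of Lemma 1 shows. □

No amount of redundancy can replace Assumption 1**b**. The next statement is also proved in the Appendix.

**Proposition 1.** Let $n\ge3$, $m\ge2$, $\varphi=2$ and $\kappa=0$. There is a random instance satisfying Assumption 1**a**, with $\mathcal X$ a single point, on which every algorithm has probability zero of outputting that point after finitely many projections.

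### B. Special Case: Complete Graphs

**Corollary 1.** Let $\mathbb G$ be complete, and consider instances satisfying Assumption 1.

**a.** A bounded algorithm exists if and only if $m>\max\{nk,\,k+\kappa\}$. Two rounds and $m+\kappa+1$ projections per agent then suffice.

**b.** A bounded one-shot algorithm exists if and only if $m>nk+\kappa$. One round and one projection per agent then suffice.

*Proof:* Here $s_j=\max\{m-j,1\}$, so the conditions are those of Theorem 3. In **a**, some normal agent starts with $x^*$, and every infeasible point is omitted by at least $m-k>\kappa$ normal agents after Step 3. Each loop of Algorithm 2 can therefore be cut to one round. In **b**, at least $m-nk>\kappa$ normal agents start with $x^*$. ∎

### C. Consequence for Resilient Convex Combinations

We return to the iteration of [1], on time-varying graphs and from arbitrary states $x_i(0)\in\mathcal X_i$:
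$$x_i(t+1)=\mathcal P_i(v_i(t)),\qquad v_i(t)=\sum_{j\in\mathcal N_i(t)}w_{ij}(t)x_j(t). \tag{1}$$
We assume that $W(t)=[w_{ij}(t)]$ is row stochastic and that, for some $\alpha>0$,
$$w_{ii}(t)\ge\alpha,\qquad w_{ij}(t)\ge\alpha\ \text{ for all but at most } n\kappa \text{ agents } j\in\mathcal N_i(t). \tag{2}$$
This is the guarantee given by [1, Theorem 1] and its proof; see also [6, Lemma 2]. Let $M(t)=\max_i\operatorname{dist}(x_i(t),\mathcal X)$ and $h=nk$.

**Theorem 4** *(A rate independent of the constraints).* Suppose that Assumption 1 and (2) hold, and that $s_{n\kappa}(\mathbb G(t))>nk$ for all $t$. Then
$$M(t+h)\le\Big(1-\frac{\alpha^{2h}}{6h}\Big)M(t).$$
If in addition the edges of weight at least $\alpha$ form a rooted graph at every time, the states converge to a common point of $\mathcal X$ at an exponential rate that depends only on $m$, $h$ and $\alpha$.

**Proof of Theorem 4:** Put $e_i(t)=x_i(t+1)-v_i(t)$. The projection inequality for $\mathcal X_i$, applied at the point $\mathcal P(v_i(t))\in\mathcal X_i$, gives
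$$\operatorname{dist}(x_i(t+1),\mathcal X)^2+\|e_i(t)\|^2\le\operatorname{dist}(v_i(t),\mathcal X)^2. \tag{3}$$
Since distance to $\mathcal X$ is convex, $M$ is nonincreasing and $\|e_i(t)\|\le M(t)$.

It suffices to treat $t=0$ with $M(h)>0$. Let $y=x_{i_0}(h)$ attain $M(h)$, and define
$$\ell(x)=\langle y-\mathcal P(y),\,x-\mathcal P(y)\rangle/M(h).$$
This affine function has a unit gradient, and satisfies $\ell\le\operatorname{dist}(\cdot,\mathcal X)$ and $\ell(y)=M(h)$.

Let $\pi(h)$ be the unit row vector at $i_0$, and set $\pi(t)=\pi(t+1)W(t)$ for $t<h$. Multiply (3) by $\pi_i(t+1)$, use convexity, and sum:
$$\sum_{t<h}\sum_i\pi_i(t+1)\|e_i(t)\|^2\le M(0)^2-M(h)^2 .$$
Unrolling (1) and applying the Cauchy–Schwarz inequality now gives
$$M(h)\le\sum_j\pi_j(0)\,\ell(x_j(0))+\sqrt{h\big(M(0)^2-M(h)^2\big)}. \tag{4}$$

Let $\mathcal A(t)=\{j:\pi_j(t)\ge\alpha^{h-t}\}$. The self-weights give $\mathcal A(t)\supseteq\mathcal A(t+1)$. If $|\mathcal A(t+1)|\le nk$, some member has more than $n\kappa$ neighbors outside $\mathcal A(t+1)$, and by (2) the inclusion is strict. Hence $|\mathcal A(0)|>nk$.

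By Theorem 1, some $j\in\mathcal A(0)$ has $\mathcal P_j(y)=\mathcal P(y)$, so $\ell\le0$ on $\mathcal X_j$. The sum in (4) is therefore at most $(1-\alpha^h)M(0)$. Writing $M(h)=(1-\epsilon)M(0)$, we obtain
$$\alpha^h\le\epsilon+\sqrt{2h\epsilon}\le\sqrt{6h\epsilon},$$
which proves the first claim.

For the second, let $T=m^2$. In any $T$ consecutive steps, some agent is a root at least $m$ times. The set it has reached along edges of weight at least $\alpha$ never shrinks, and grows at each of these times until it equals $\mathcal V$. The product of the $T$ matrices thus has a column with all entries at least $\alpha^T$. Consequently, the diameter $\delta(t)$ of the states satisfies
$$\delta(t+T)\le(1-\alpha^T)\delta(t)+2TM(t).$$
So $\delta$ and $M$ both decay exponentially. Since $\|x_i(t+1)-x_i(t)\|\le\delta(t)+M(t)$, the claim follows. ∎

**Remark 3.** For $n\ge2$, no such rate exists on a fixed graph with $s_0\le nk$. Use the assignment of Case 2 with $\mathcal C_l=\{u_l\ge-\eta\tau\}$, in the coordinates of the Appendix. The point $y_0=(-1,0)$ is at distance $1$ from $\mathcal X$ but within $n\eta$ of every $\mathcal Y_l$. Agents of $\mathcal S$ that start at $\mathcal P_i(y_0)$ stay within $(t+1)n\eta$ of $y_0$ up to time $t$, and $\eta>0$ is arbitrary. The size condition in Theorem 4 is therefore necessary for fixed graphs when $\kappa=0$ and $n\ge2$. We do not claim that it is necessary for $\kappa>0$. □

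## V. Examples

### A. A Planar Instance

The constrained simulation in [1] has $30$ agents in the plane, with $\varphi=11$ and $\kappa=2$. Writing points as $(p,q)$, each group of ten agents holds two of the constraints $p^2+q^2\le1$, $p\ge q$ and $p\ge0$. Take the reference point $y=(0,2)$.

| Agents | Missing constraint | $\mathcal P_i(y)$ | Distance from $y$ |
|---|---|---|---|
| 1–10 | $p\ge0$ | $(1,1)/\sqrt2$ | $1.474$ |
| 11–20 | $p^2+q^2\le1$ | $(1,1)$ | $1.414$ |
| 21–30 | $p\ge q$ | $(0,1)$ | $1$ |

The first row is $\mathcal P(y)$. Exactly $nk=20$ agents miss it, so Theorem 1 holds with equality. On a complete graph, Algorithm 1 brings every normal agent to $(1,1)/\sqrt2$ in one round under any attack, since $30>20+2$.

### B. Networks with a Complete Core

The design rule of [1, Corollary 1] uses a complete core of $f\ge\max\{2n\kappa+1,\ \varphi+n\kappa\}$ agents, with every nonempty set outside the core $(n\kappa+1)$-reachable. For $j\le n\kappa$, a $j$-closed set must meet the core, and so $s_j\ge f-j$. If $\varphi\le2\kappa+1$, these networks already satisfy Theorem 3**a**. They support exact consensus whenever the feasible set has an interior point.

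For instance, let $n=10$, $\kappa=5$ and $\varphi=3$ on a complete graph. That design rule asks for $101$ normal agents, Algorithm 1 for $26$, and Algorithm 2 for $21$. When $\varphi$ is much larger than $\kappa$, the comparison reverses. There are then networks covered by [1] on which no bounded algorithm exists.

## VI. Conclusion

For redundant convex constraints whose intersection has nonempty interior, we determined the fixed networks on which exact resilient consensus needs only boundedly many projections. The condition separates into two parts. Resisting the attack requires $s_\kappa\ge\varphi$, with no dependence on dimension. Exactness requires root components with more than $n(\varphi-1)$ agents, with no dependence on the attack.

Two questions remain open. One is whether polynomially many projections suffice on every network covered by Theorem 3**a**. The other is the exact condition for a constraint-independent rate of (1) when $\kappa>0$.

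## Appendix

### Proof of Lemma 1

The construction hides a path in a tree of nested intervals. Recursive constructions of this kind are used in lower bounds for low-dimensional linear programming [12], [13]. Here the path must stay hidden from every $n-1$ of the $n$ constraints.

*The tree.* Identify $\mathbb R^n$ isometrically with $\{(\tau,u)\in\mathbb R\times\mathbb R^n:\sum_lu_l=0\}$. Fix a smooth function $\theta$ with $\theta(\tau)=\tau$ for $|\tau|\le1/2$ and $\theta(\tau)=0$ for $|\tau|\ge1$. Let $\beta\ge3$ bound $|\theta''|$, and put $a=1/(\beta n)$ and $w_\nu=(a/2)^\nu$.

The root is $[-1,1]$. An interval $I$ of depth $\nu<L$ has center $c_I$, half-width $w_I=w_\nu$, and two children centered at $c_I\pm aw_I$. The children are disjoint closed intervals in the middle half of $I$.

Each such *internal* interval carries a sign $\xi_I$ and has *class* $1+(\nu\bmod n)$. The *marked path* starts at the root and moves from $I$ to the child centered at $c_I+\xi_Iaw_I$. It ends at a leaf $J$ of depth $L$.

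*The sets.* Let $b=a^2\sum_{\nu<L}w_\nu^2-w_L^2/4\ge0$, and define
$$f_l(\tau)=\frac{\tau^2+b}{n}-2a\sum_{I\text{ of class }l}\xi_Iw_I^2\,\theta\Big(\frac{\tau-c_I}{w_I}\Big),\qquad\mathcal C_l=\{u_l\ge f_l(\tau)\}.$$
The second derivative of the term for $I$ vanishes outside $I$. It also vanishes on the middle half of $I$, which contains all descendants of $I$. At each $\tau$, at most one term therefore contributes, and $f_l''\ge2/n-2a\beta=0$. So $\mathcal C_l$ is convex.

*Proof of **a**.* On $J$, only the terms of marked intervals are nonzero, and these are affine. If $I'$ is the marked child of $I$, then
$$(\tau-c_I)^2-2a\xi_Iw_I(\tau-c_I)=(\tau-c_{I'})^2-a^2w_I^2 .$$
Telescoping shows that $F=\sum_lf_l$ equals $(\tau-c_J)^2-w_L^2/4$ on $J$. By convexity, $F>0$ outside $J$. Every point of $\mathcal X(\xi)$ satisfies $F(\tau)\le\sum_lu_l=0$, so
$$(\tau,u)\in\mathcal X(\xi)\ \Longrightarrow\ \tau\in J. \tag{5}$$

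Each $f_l$ is convex and equals $(\tau^2+b)/n$ for $|\tau|\ge1$. On $[-1,1]$ we therefore have $|f_l'|\le2/n\le1$ and $f_l\ge-3/n$. Points of $\mathcal X(\xi)$ thus have $|\tau|\le1$ and $\sum_l|u_l|\le6$, so their norm is at most $7$.

The point with $\tau=c_J$ and $u_l=f_l(c_J)+w_L^2/(4n)$ has slack $w_L^2/(4n)$ in every constraint. The ball of radius $w_L^2/(8n)$ around it is feasible.

*Proof of **b**.* Fix the coins. Whenever a projection returns a point with first coordinate $\tau_0$, also *expose* the signs of all internal intervals containing $\tau_0$.

These signs determine every $f_l$ near $\tau_0$, and hence determine the queried set near the returned point. A local minimizer of a strongly convex function over a convex set is its unique global minimizer. Changing unexposed signs therefore does not change the answer. By induction, a given history of answers and exposed signs arises from exactly those $\xi$ that agree with the exposed signs. Given the history, the unexposed signs are thus independent and uniform.

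Let $Z$ count the exposed marked intervals. Suppose $Z<L$, and let $I$ be the first unexposed marked interval. It is determined by the history, and all its descendants are unexposed.

Suppose the next projection is onto $\mathcal Y_l$. Condition also on all signs outside class $l$. This fixes $\mathcal Y_l$, and hence $\tau_0$. For $Z$ to increase by more than $g$, the marked path must follow the intervals containing $\tau_0$ for $g$ steps from $I$. This prescribes $g$ signs at consecutive depths, at least $\lfloor g/n\rfloor$ of which have class $l$. The expected increase of $Z$ is therefore at most
$$\sum_{g\ge0}2^{-\lfloor g/n\rfloor}=2n .$$

Finally, expose the intervals containing the first coordinate of the output. That coordinate is fixed by the history, so the same estimate applies, and $\mathbb E Z\le2n(Q+1)$. If the coordinate lies in $J$, then $Z=L$. By Markov's inequality, this has probability at most $2n(Q+1)/L$. Together with (5), this proves **b**. The argument allows the output to depend on the exposed signs.

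*Proof of **c**.* After the projections, obtain $\xi'$ by redrawing all unexposed signs. Given the coins and the history, $\xi$ and $\xi'$ are independent and identically distributed, and they give the same answers.

If $\mathcal X(\xi)$ and $\mathcal X(\xi')$ meet, their marked leaves coincide by (5). The center of the marked leaf of $\xi'$ is computed from the history and fresh coins. By the estimate in **b**, it lies in $J$ with probability at most $2n(Q+1)/L$. ∎

### Proof of Proposition 1

Continue the marked path forever, with independent uniform signs. Its intervals shrink to a point $\tau^*$ whose law has no atoms. Let
$$F(\tau)=\tau^2+\sum_{I\text{ marked}}\Big[a^2w_I^2-2a\xi_Iw_I^2\,\theta\Big(\frac{\tau-c_I}{w_I}\Big)\Big].$$
The series and its derivative converge uniformly. By the calculations above, each partial sum has second derivative at least $2-2a\beta>0$, and has minimum $0$ at the center of the next marked interval. Hence $F$ is differentiable and strictly convex, with $F(\tau^*)=F'(\tau^*)=0$.

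Since $n\ge3$, there are distinct unit vectors $z_1,\dots,z_m$ orthogonal to a unit vector $z_0$. Put
$$\mathcal X_i=\{\tau z_0+\sigma z_i:\sigma\ge F(\tau)\}.$$
Any two of these sets meet exactly in $\tau^*z_0$.

Because $F'(\tau^*)=0$, a projection has $z_0$-coordinate $\tau^*$ only if the queried point does. Near any other answer, $F$ depends on only a finite initial segment of the signs. That segment and the query therefore determine the answer.

Fix the coins. Up to and including the first query or output with $z_0$-coordinate $\tau^*$, the algorithm can name only countably many points over all sign sequences. Since $\tau^*$ has no atoms, it equals the $z_0$-coordinate of one of these points with probability zero. ∎
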